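# Invariant random correlations on the quantum border are non-classical unless they are almost of rank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** González-Guillén, Lancien, Palazuelos and Villanueva proved that an $n\times n$ bi-orthogonally invariant random matrix with flat spectrum, rescaled to lie on the border of the set of quantum correlations, is non-classical with high probability. We keep the invariance and determine how far flatness can be relaxed. Non-classicality holds once the relative Hilbert–Schmidt distance to rank one is much larger than $1/\ln n$, and for bounded rank this condition is necessary. A constant gap between the classical and quantum norms is guaranteed once the ratio of trace norm to operator norm exceeds a critical multiple of $\ln n$, and not below it. We also compute the asymptotic quantum norm for every spectrum. For one large singular value followed by $n^\theta$ equal ones, with $1/2<\theta<1$, we locate the transition to non-classicality exactly.

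## 1. Introduction

Two distant observers who share an entangled state can produce correlations that no local hidden variable model reproduces. Suppose that each of them chooses among $n$ measurements with outcomes $\pm1$. By Tsirelson's theorem [11], the *quantum* correlation matrices are those of the form $\tau_{ij}=\langle u_i,v_j\rangle$ with unit vectors $u_i,v_j$. The *classical* ones are the convex combinations of the matrices $\alpha\beta^t$ with $\alpha,\beta\in\{\pm1\}^n$. We call these two sets $\mathcal Q$ and $\mathcal C$.

Whether the difference between them is typical was studied for random Bell inequalities in [1], and for inner products of random unit vectors in [4]. The work closest to ours is [5]. It considers a *bi-orthogonally invariant* random matrix $T$, one whose law is unchanged by orthogonal multiplication on either side. Write $\|T\|_1$ for the trace norm and $\|T\|_\infty$ for the operator norm. Under the flatness assumption that $\|T\|_1/\|T\|_\infty$ is of order $n$, it is shown in [5] that, with high probability:

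- the quantum norm of $T$ is asymptotic to $\|T\|_1/n$;
- its classical norm is larger by a factor of at least $\sqrt{16/15}-o(1)$;
- hence the point of the border of $\mathcal Q$ in the direction $T$ is non-classical.

Some assumption is needed, since the two norms agree in rank one. We show that all three conclusions survive far beyond flat spectra, and that they break down at three different places.

### 1.1. Summary of the results

The quantum norm $\gamma_2(\cdot)$ and the classical norm $\|\cdot\|_\pi$ have unit balls $\mathcal Q$ and $\mathcal C$. Throughout, $T\neq0$ is an $n\times n$ bi-orthogonally invariant random matrix with singular values $s_1\ge\dots\ge s_n$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$, and hypotheses on random singular values are understood in probability. Set
$$\sigma=\Big(\sum_{k\ge2}s_k^2\Big)^{1/2},\qquad \Delta=\frac{\ln n}{s_1}\,\max_{2\le r\le n}\frac{s_2+\dots+s_r}{\ln^2r}.$$
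Thus $\sigma$ is the Hilbert–Schmidt distance from $T$ to the matrices of rank one.

**Theorem 1.1.** *Let $T$ be bi-orthogonally invariant and let $\tau=T/\gamma_2(T)$.*

1. *If $\sigma\ln n/s_1\to\infty$, then $\tau$ is non-classical w.h.p. If the rank of $T$ is bounded independently of $n$, this condition is also necessary.*
2. *If $\Delta\to0$, then $\tau$ is classical w.h.p.*
3. *If $\Delta/(\ln\ln n)^3\to\infty$, then $\tau$ is non-classical w.h.p.*

In part 2 the two norms are exactly equal, not only asymptotically. For general spectra of unbounded rank, parts 2 and 3 leave a factor $(\ln\ln n)^3$ that we do not close.

To describe the size of the gap, let $\kappa=\liminf_n\mathbb E\|O\|_\pi$, where $O$ is Haar distributed on the orthogonal group. We will see that $\kappa$ is the best possible constant in the main theorem of [5], and that $\sqrt{16/15}\le\kappa\le\pi/2$. We do not need its value.

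**Theorem 1.2.** *Let $T$ be bi-orthogonally invariant.*

1. *If $\|T\|_1\ge2.13\,\|T\|_\infty\ln n$, then w.h.p. $\|T\|_\pi\ge(\sqrt{16/15}-o(1))\,\gamma_2(T)$.*
2. *Suppose that $\|T\|_1\ge c\,\|T\|_\infty\ln n$ for a constant $c>2/\kappa$, or that $s_2\ge c\,s_1$ for a constant $c>0$. Then w.h.p. $\|T\|_\pi\ge(1+\eta)\gamma_2(T)$, where $\eta>0$ depends only on $c$.*
3. *For $0<c\le2/\kappa$, there is such a $T$ with $\|T\|_1\ge c\,\|T\|_\infty\ln n$ for which $\|T\|_\pi/\gamma_2(T)\to1$ in probability along a subsequence.*

This rests on a formula for the quantum norm. Put $I(a)=(a-1-\ln a)/2$ and
$$\Lambda_r(z)=\max\Big\{\sum_{k\le r}s_ka_k\ :\ a_k>0,\ \sum_{k\le r}I(a_k)\le z\Big\},\qquad \Gamma=\max_{1\le r\le n}\Lambda_r\Big(\ln\frac nr\Big).$$

**Theorem 1.3.** *For every bi-orthogonally invariant $T$, w.h.p. $\gamma_2(T)=(1\pm o(1))\,\Gamma/n$.*

The formula expresses a trade-off. A Bell inequality needs about $r$ measurements to detect $r$ singular values. Choosing these measurements among $n$ makes large deviations of cost $\ln(n/r)$ available. When $s_2=o(s_1)$, inequality (2) below gives the simpler form
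$$\Gamma\sim\max_r\Big(s_1+\dots+s_r+2s_1\ln\frac nr\Big).$$
The same inequality shows that $\Gamma\sim\|T\|_1$ whenever $\|T\|_1/\|T\|_\infty\gg\ln n$. This fails for a partial isometry of rank $\lfloor c\ln n\rfloor$, for every $c>0$.

In one family of spectra we can find the exact transition.

**Theorem 1.4.** *Fix $1/2<\theta<1$ and $c>0$, and let $r=\lfloor n^\theta\rfloor$. Let $T$ be bi-orthogonally invariant of rank $r$, with $s_1=1$ and $s_2=\dots=s_r=c\ln n/r$. Define $t>0$ by $\mathbb P(|Z|\le t)=\sqrt{1-\theta}$, where $Z$ is a standard Gaussian variable. Then $T/\gamma_2(T)$ is w.h.p. classical if $c<\frac4\pi e^{-t^2}$, and w.h.p. non-classical if $c>\frac4\pi e^{-t^2}$.*

Several ingredients come from earlier work. Section 2.1 refines the factorization used in [5]. The Bell inequalities of Section 3.1 adapt Grothendieck's Gaussian example with constant $\pi/2$ (see [9]) and the optimal CHSH settings of [6]. Section 3.2 uses the theorem of Escolà, Calsamiglia and Winter [3] that every non-trivial facet of $\mathcal C$ has a quantum violation. The local model in Theorem 1.4 starts from Gaussian rounding with biased thresholds, as in [10].

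### 1.2. Correlation matrices and their norms

We write $|\cdot|$ for the Euclidean norm and $\|X\|_{\max}=\max_{i,j}|X_{ij}|$. Recall that $\gamma_2(X)$ is the least value of $\max_{i,j}|u_i||v_j|$ over all factorizations $X_{ij}=\langle u_i,v_j\rangle$. By Grothendieck's inequality [9],
$$\|X\|_{\max}\le\gamma_2(X)\le\|X\|_\pi\le K_G\,\gamma_2(X).$$
We use the following elementary facts freely.

- Neither norm increases on passing to a submatrix, or under $X\mapsto AXB^t$ with $A,B$ contractions of $\ell_\infty^n$. In rank one, both equal $\|X\|_{\max}$.
- The classical norm of a block diagonal matrix is the largest norm of its blocks. To see this, multiply the local model of each block by an independent random sign.
- If $X$ has at most $m$ non-zero rows, or columns, then $\gamma_2(X)\le\sqrt m\,\|X\|_{\max}$.
- If $X$ is $m\times m$, then $\gamma_2(X)\ge\|X\|_1/m$ [5, Proposition 2.2].

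We also use the CHSH inequality [2],
$$X_{ij}+X_{i'j}+X_{ij'}-X_{i'j'}\le2\|X\|_\pi.\tag{1}$$

We may write $T=U\Sigma V^t$, where $U,V,\Sigma$ are independent and $U,V$ are Haar distributed [5, Lemma 1.2]. Conditioning on $\Sigma$, it suffices to treat arbitrary deterministic sequences of spectra, and we may pass to subsequences to separate cases. Set
$$L=\ln n,\qquad S=\|T\|_1,\qquad M=S+s_1L.$$
The notation $O_P(1)$ means bounded in probability, and $o_P(1)$ means tending to $0$ in probability. Constants $C,c_0>0$ may change from line to line.

### 1.3. Three technical lemmas

**Lemma 1.5.** *(a) For $z\ge0$ and $0<\varepsilon\le1$,*
$$\Lambda_r(z)\le\big(\sqrt{s_1+\dots+s_r}+\sqrt{2s_1z}\big)^2,\tag{2}$$
$$\Lambda_r(z+\varepsilon L)\le\Lambda_r(z)+C\sqrt\varepsilon\,M.\tag{3}$$
*If $x$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, then $\mathbb P\big(\sum_{k\le r}s_kx_k^2>\Lambda_r(z)\big)\le e^{-z}$.*

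*(b) Let $x,y$ be independent and uniform on centred spheres of radius at most $\sqrt{2d}$ in $\mathbb R^d$, and let $t\in[0,\infty)^d$. With probability at least $1-3e^{-z}$,*
$$\sum t_kx_k^2\le C\Big(\sum t_k+z\max t_k\Big),\qquad\Big|\sum t_kx_ky_k\Big|\le C\big(\sqrt z\,|t|+z\max t_k\big).$$

*Proof.* Inequality (2) follows from $2I(a)\ge(\sqrt a-1)^2$ and the triangle inequality. Since $\Lambda_r$ is concave, $\Lambda_r(z+\varepsilon L)-\Lambda_r(z)\le\Lambda_r(\varepsilon L)-\Lambda_r(0)$, which gives (3).

For the tail bound, choose $0\le\lambda<1/(2s_1)$ such that the numbers $a_k=(1-2\lambda s_k)^{-1}$ satisfy $\sum I(a_k)=z$. Jensen's inequality, applied to the squared length of a Gaussian vector, gives $\mathbb E\exp(\lambda\sum s_kx_k^2)\le\prod\sqrt{a_k}$. As $\lambda\sum s_ka_k-\frac12\sum\ln a_k=z$, Markov's inequality concludes.

The first bound in (b) follows from (a). For the second, Jensen's inequality bounds the Laplace transform by that of $C\sum t_kZ_kZ_k'$, with independent standard Gaussians. Bernstein's estimate then applies. $\square$

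Taking $r=n$ and $r=1$, and using (2), we get
$$\max(S,2s_1L)\le\Gamma\le CM.$$
In particular, errors of size $o(M)$ are negligible compared with $\Gamma$.

**Lemma 1.6.** *Let $\|\cdot\|$ be the quantum or the classical norm. Then $\mathbb E\,n\|T\|\le CM$ and $\operatorname{Var}(n\|T\|)\le CM^2/L$. The expectation does not increase if some singular values are set to zero, or if all are replaced by their mean.*

*Proof.* Let $w(V)=n\max_j\sum_ks_kV_{jk}^2$. Lemma 1.5 gives $\mathbb Ew(V)\le CM$, and $n\|T\|\le K_G\sqrt{w(U)w(V)}$.

Changing the sign of a row does not affect the norms, so we may take $U,V\in SO(n)$. For fixed $V$, the function $U\mapsto n\|T\|$ has Lipschitz constant at most $K_G\sqrt{ns_1w(V)}$ in the Hilbert–Schmidt metric. A $1$-Lipschitz function on $SO(n)$ has variance at most $C/n$ (see [8]). Tensorization of the variance gives $\operatorname{Var}(n\|T\|)\le Cs_1M\le CM^2/L$.

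Finally, the expectation is a convex function of $(s_k)$ that is invariant under permutations and sign changes. $\square$

The last lemma is standard. Its first part is in [12, Section 5.4], and its second follows from symmetrization and the contraction principle [7].

**Lemma 1.7.** *Let $w_1,\dots,w_m$ be independent copies of a vector $w\in\mathbb R^r$, $r\le m$, whose one-dimensional marginals are subgaussian with a bounded constant. Let $f$ be $1$-Lipschitz with $f(0)=0$. Then both*
$$\Big\|\frac1m\sum_iw_iw_i^t-\mathbb Eww^t\Big\|_\infty\quad\text{and}\quad\sup_{|\omega|\le1}\Big|\frac1m\sum_if(\langle w_i,\omega\rangle)-\mathbb Ef(\langle w,\omega\rangle)\Big|$$
*are $O_P(\sqrt{r/m})$.*

## 2. Quantum norm of a random matrix with arbitrary spectrum

### 2.1. Upper bound on the $\gamma_2$ norm

The factorization $T=(U\sqrt\Sigma)(\sqrt\Sigma V^t)$ is not optimal in general. We improve it by removing the small singular values from its longest rows.

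**Proposition 2.1.** *With high probability, $n\gamma_2(T)\le\Gamma+o(M)$.*

*Proof.* Fix an integer $K\ge2$, and put $\varepsilon=1/K$ and $r_q=\lfloor n^{q\varepsilon}\rfloor$. Divide the indices into bands $B_1=[1,r_1]$ and $B_q=(r_{q-1},r_q]$ for $2\le q\le K$. Write $T=\sum_qT^{(q)}$ accordingly, and set $w_{i,q}=n\sum_{k\in B_q}s_kU_{ik}^2$.

For $q\ge2$ and $k\in B_q$ we have $s_k\le Sn^{-(q-1)\varepsilon}$. Apply Lemma 1.5 to each band. With high probability, for all $i$ and all $q\ge2$,
$$w_{i,q}\le\sum_{k\in B_q}s_k+o(S),\qquad n\|T^{(q)}\|_{\max}\le CLS\,n^{-(q-1)\varepsilon/2}.$$
Consider the increasing sets
$$\mathcal I_q=\big\{i:\ w_{i,1}>\Lambda_{r_1}\big((1-(q-2)\varepsilon)L\big)\big\},\qquad1\le q\le K.$$
Lemma 1.5 gives $\mathbb E|\mathcal I_q|\le n^{(q-2)\varepsilon}$. So w.h.p. $\mathcal I_1$ is empty and $|\mathcal I_q|\le Ln^{(q-2)\varepsilon}$ for all $q$. Define sets of columns $\mathcal J_q$ from $V$ in the same way.

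In each $T^{(q)}$ with $q\ge2$, set to zero the rows in $\mathcal I_q$ and the columns in $\mathcal J_q$. This changes $n\gamma_2(T)$ by at most $CKL^{3/2}Sn^{-\varepsilon/2}=o(S)$.

Factor the remaining matrix through $\sqrt\Sigma$, omitting the deleted coordinates. Given a row $i$, let $q$ be the largest index with $i\notin\mathcal I_q$. This row uses only the bands $B_1,\dots,B_q$, so its vector has squared length at most
$$\Lambda_{r_1}\big((1-(q-2)\varepsilon)L\big)+\sum_{r_1<k\le r_q}s_k+o(S)\le\Lambda_{r_q}\Big(\ln\frac n{r_q}+2\varepsilon L\Big)+o(S).$$
By (3), this is at most $\Gamma+C\sqrt\varepsilon M+o(S)$. The same holds for the columns, and $K$ is arbitrary. $\square$

### 2.2. A submatrix of atypical measurements

The next lemma gives the lower bounds on both norms. Write $\lambda_r=\Lambda_r(\ln(n/r))$, and let $J$ be the $r\times r$ matrix $\operatorname{diag}(1,\pi/2,\dots,\pi/2)$.

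**Lemma 2.2.** *Fix $0<4\delta<\varepsilon<1$ and let $r\le n^{1-\varepsilon}$. There are numbers $d_1,\dots,d_r\ge0$ with*
$$d_1\le2s_1L,\qquad\lambda_r-C\sqrt\delta\,M-o(M)\le\sum_kd_k\le CM,$$
*and random $m\times r$ matrices $W,W'$, such that w.h.p.:*

*(a) $n\|T\|\ge\|W\operatorname{diag}(d)W'^t\|-o(M)$, for the quantum and for the classical norm;*

*(b) $\|W^tW/m-\mathrm{Id}\|_\infty=o(1)$;*

*(c) $|J^{1/2}W^t\alpha|\le(1+o(1))m$ for all $\alpha\in\{\pm1\}^m$.*

*Properties (b) and (c) also hold for $W'$.*

*Proof.* **Step 1: passing to Gaussian matrices.** Let $\Sigma_r=\operatorname{diag}(s_1,\dots,s_r)$, and let $U_r,V_r$ consist of the first $r$ columns of $U,V$. By Lemma 1.6, w.h.p. $n\|T\|\ge n\|U_r\Sigma_rV_r^t\|-o(M)$.

Realize $U_r,V_r$ through the polar decompositions $G=\sqrt n\,U_rR$ and $H=\sqrt n\,V_rR'$ of independent $n\times r$ standard Gaussian matrices. The matrices $R,R'$ are independent of $U_r,V_r$, and by Lemma 1.7 they tend to the identity in operator norm. So w.h.p. $R\Sigma_rR'-\Sigma_r$ has trace norm $o(S)$ and operator norm $o(s_1)$. Apply the expectation bound of Lemma 1.6 to $U_r(R\Sigma_rR'-\Sigma_r)V_r^t$, conditionally on $R,R'$. We obtain, w.h.p.,
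$$n\|T\|\ge\|G\Sigma_rH^t\|-o(M).\tag{4}$$

**Step 2: choosing variances.** Let $\ell=\ln(n/r)-4\delta L>0$, and let the numbers $a_k\ge1$ attain $\Lambda_r(\ell)$. For $k\ge2$ put $b_k=\min(a_k,1/\delta)$, and set
$$z=\ell-\sum_{k\ge2}I(b_k),\qquad d_1=2s_1z,\qquad d_k=s_kb_k\quad(k\ge2).$$
Since $I'\ge(1-\delta)/2$ on $[1/\delta,\infty)$, we have $2z\ge(1-\delta)\sum_{k\ge1}(a_k-1/\delta)_+$. Therefore
$$\sum_kd_k\ge(1-\delta)\Lambda_r(\ell)-s_1/\delta.$$
Together with (2) and (3), this gives the stated bounds on the $d_k$.

**Step 3: selecting rows.** Let $\nu$ be the following product law on $\mathbb R^r$. The first coordinate is a standard Gaussian conditioned to have absolute value in $[\sqrt{2z},\sqrt{2z}+1]$. The $k$-th, for $k\ge2$, is a centred Gaussian of variance $b_k$. Let $\rho$ be the density of $\nu$ with respect to the standard Gaussian law.

Under $\nu$, the variable $\ln\rho$ has mean at most $\ell+O(\sqrt L)$. Its variance is
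$$\tfrac12\sum_{k\ge2}(b_k-1)^2\le C_\delta\sum_{k\ge2}I(b_k)\le C_\delta L.$$
Hence the set $\Omega=\{\rho\le e^{\ell+\delta L}\}$ satisfies $\nu(\Omega)\to1$.

Keep each row $x$ of $G$, independently, with probability $e^{-\ell-\delta L}\rho(x)1_\Omega(x)$. The kept rows are independent with law $\nu(\cdot\mid\Omega)$, and their number is binomial with mean $\nu(\Omega)rn^{3\delta}$. So w.h.p. there are at least $m=\lceil rn^{2\delta}\rceil$ of them. Map the first $m$ to
$$w=\big(\operatorname{sign}x_1,\ x_2/\sqrt{b_2},\ \dots,\ x_r/\sqrt{b_r}\big),$$
and let these vectors be the rows of $W$. Construct $W'$ from $H$ in the same way.

The selected submatrix of $G\Sigma_rH^t$ differs from $W\operatorname{diag}(d)W'^t$ only through the first coordinate. The difference has classical norm at most $s_1(2\sqrt{2z}+1)=o(M)$. This proves (a).

**Step 4: properties of $W$.** Under $\nu$, the vector $w$ consists of a random sign and $r-1$ standard Gaussians, all independent. After conditioning on $\Omega$ it remains subgaussian. By Cauchy–Schwarz, the conditioning changes $\mathbb E|\langle w,\omega\rangle|$ and $\mathbb E\langle w,\omega\rangle^2$ by $o(1)$, uniformly in $|\omega|\le1$. Lemma 1.7 now gives (b).

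Next,
$$\max_\alpha|J^{1/2}W^t\alpha|=\sup_{|\omega|=1}\sum_i|\langle w_i,J^{1/2}\omega\rangle|.$$
So Lemma 1.7 reduces (c), by homogeneity, to the inequality $\mathbb E|t+Z|\le\sqrt{t^2+2/\pi}$ for $t\ge0$. We have
$$\mathbb E|t+Z|=t\,\mathbb P(|Z|\le t)+\sqrt{2/\pi}\,e^{-t^2/2}.$$
Also $\mathbb P(|Z|\le t)^2\le1-e^{-t^2}$, because the square $[-t,t]^2$ lies in the disc of radius $\sqrt2\,t$. Cauchy–Schwarz concludes. $\square$

*Proof of Theorem 1.3.* The upper bound is Proposition 2.1. For the lower bound, fix $\varepsilon$ and let $r$ attain $\Gamma$.

If $r>n^{1-\varepsilon}$, then (3) gives $\Gamma\le S+C\sqrt\varepsilon M$, while $n\gamma_2(T)\ge S$. Otherwise, Lemma 2.2(a),(b) and the trace norm bound give, w.h.p.,
$$n\gamma_2(T)\ge\frac1m\|W\operatorname{diag}(d)W'^t\|_1-o(M)\ge\Gamma-C\sqrt\delta M-o(M).$$
Both $\delta$ and $\varepsilon$ can be taken arbitrarily small. $\square$

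## 3. Classical norm of a random matrix with arbitrary spectrum

### 3.1. Three lower bounds

**Theorem 3.1.** *For every bi-orthogonally invariant $T$, w.h.p.*
$$n\|T\|_\pi\ge\max\Big\{\kappa S,\ \ 2L\sqrt{s_1^2+s_2^2},\ \ \min\Big(\kappa\Gamma,\ \frac\pi2\Gamma-(\pi-2)s_1L\Big)\Big\}-o(M).$$

*Proof.* The first bound follows from Lemma 1.6, on replacing the singular values by their mean.

For the second, use (4) with $r=2$. For fixed $\delta>0$, a unit disc centred at distance $\sqrt{2(1-\delta)L}$ from the origin has Gaussian measure $n^{-1+\delta+o(1)}$. So w.h.p. it contains a row of $G$, and likewise a row of $H$. Choose two such rows of $G$ in the directions $(s_1,\pm s_2)$, and two such rows of $H$ in the directions $(1,0)$ and $(0,1)$. Inequality (1) gives the lower bound $2(1-\delta)L\sqrt{s_1^2+s_2^2}-o(M)$.

For the third, let $r$ attain $\Gamma$. If $r>n^{1-\varepsilon}$, then $\kappa S\ge\kappa\Gamma-C\sqrt\varepsilon M$. Otherwise apply Lemma 2.2, and take the Bell functional $A=WJW'^t/m^2$. By (c), its classical value is at most $1+o(1)$. By (b),
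$$\langle A,W\operatorname{diag}(d)W'^t\rangle=d_1+\frac\pi2\sum_{k\ge2}d_k+o(M)\ge\frac\pi2\Gamma-(\pi-2)s_1L-C\sqrt\delta M-o(M).$$
Again $\delta$ and $\varepsilon$ are arbitrarily small. $\square$

For flat spectra $\Gamma\sim S$, so the ratio of the two norms is at least $\kappa-o(1)$. For $T=O$ we have $\gamma_2(O)=1$, and $\|O\|_\pi$ concentrates by Lemma 1.6. Thus $\kappa$ is the best constant in [5, Theorem 1.1], and that theorem says $\kappa\ge\sqrt{16/15}$.

### 3.2. Where the two borders meet

When the ratio of the norms tends to $1$, first-order estimates cannot separate them. The next proposition removes the quantum norm from the problem. The second half of its proof is the theorem of [3]; we include an argument for completeness.

**Proposition 3.2.** *Let $n\ge3$ and let $T$ be bi-orthogonally invariant. Almost surely,*
$$\|T\|_\pi=\gamma_2(T)\iff\|T\|_\pi=\|T\|_{\max}.$$

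*Proof.* The implication from right to left is clear.

Fix a matrix $B\ne0$. The function $(U,V)\mapsto\langle B,U\Sigma V^t\rangle$ is analytic. It does not vanish identically on any component of $O(n)\times O(n)$, because $SO(n)$ spans all matrices when $n\ge3$. So $T$ almost surely avoids any given proper linear subspace. In particular, $\tau=T/\|T\|_\pi$ almost surely lies in the relative interior of a facet $\{\langle A,\cdot\rangle=1\}$ of $\mathcal C$.

Suppose that $\gamma_2(\tau)=1$. A supporting hyperplane of $\mathcal Q$ at $\tau$ also supports $\mathcal C$, so $\langle A,\cdot\rangle\le1$ on $\mathcal Q$. Let $\alpha\beta^t$ and $\alpha'\beta'^t$ be vertices of the facet. The numbers $d_i=\alpha_i(A\beta)_i$ are non-negative and sum to $1$, and so do the numbers $d_i'=\alpha_i'(A\beta')_i$. Take the unit vectors $v_j=(\beta_j,\beta'_j)/\sqrt2$ and optimize over the $u_i$. This gives
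$$\sum_i\sqrt{(d_i^2+d_i'^2)/2}\le1,$$
which forces $d=d'$.

Thus $A\beta=\operatorname{diag}(d)\alpha$ at every vertex of the facet, with the same $d$. Consequently $AY^t\operatorname{diag}(d)$ is symmetric for each such vertex $Y$. These vertices span all matrices, so it is symmetric for every $Y$. Taking $Y=e_ie_j^t$ with $d_i>0$ shows that $A$ is supported on row $i$. Likewise $A$ is supported on one column. Hence $A=\pm e_ie_j^t$ and $\|\tau\|_{\max}=1$. $\square$

## 4. Classical norm of a random matrix close to rank one

In this section $s_1=1$. Let $u,v$ be the first columns of $U,V$, and put $g=\sqrt n\,u$ and $h=\sqrt n\,v$. After signed permutations that depend only on $u$ and $v$, we have $g_1>\dots>g_n>0$ and $h_1>\dots>h_n>0$. Write
$$X=nT=gh^t+N,\qquad N_{ij}=\langle x_i,\Sigma'y_j\rangle,\qquad a=g/g_1,\quad b=h/h_1,$$
where $\Sigma'=\operatorname{diag}(s_2,\dots,s_n)$, $x_i=\sqrt n(U_{ik})_{k\ge2}$ and $y_j=\sqrt n(V_{jk})_{k\ge2}$.

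Given $u$ and $v$, the remaining columns of $U$ and $V$ are independent uniform orthonormal bases of $u^\perp$ and $v^\perp$. So Lemma 1.5(b) applies conditionally to each pair $x_i,y_j$.

### 4.1. The largest entries

**Lemma 4.1.** *(a) If $\ln i/L\to\theta\in[0,1]$, then $g_i/\sqrt{2L}\to\sqrt{1-\theta}$ in probability.*

*(b) There are independent standard exponential variables $\zeta_l$ such that w.h.p., for all $i\ge2$,*
$$c_0\sum_{l<i}\frac{\zeta_l}l\le L(1-a_i)\le C\sum_{l<i}\frac{\zeta_l}l.$$
*In particular, the maxima over $i\ge2$ of $L(1-a_i)/\ln i$ and of its inverse are $O_P(1)$. Parts (a) and (b) also hold for $h$ and $b$.*

*(c) Uniformly in $i,j$, we have $|N_{ij}|\le O_P(1)\big(\sigma\sqrt{\ln(2ij)}+s_2\ln(2ij)\big)$.*

*(d) Let $|X_{i_0j_0}|=\|X\|_{\max}$. If $s_2\to0$, then $\ln(2i_0j_0)=O_P(1+\sigma^2)$. If $\sigma\to0$, then $\|X\|_{\max}=X_{11}$ w.h.p.*

*Proof.* Up to a common factor $1+o_P(1)$, the $g_i$ are the ordered absolute values $z_1>\dots>z_n$ of $n$ independent Gaussians. Counting the values above a given level proves (a).

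Let $F(t)=-\ln\mathbb P(|Z|>t)$. The $F(z_i)$ are ordered exponential variables, so Rényi's representation gives $F(z_1)-F(z_i)=\sum_{l<i}\zeta_l/l$. Since $F'(t)$ is comparable to $1+t$, this difference is w.h.p. comparable to $\sqrt L\,(z_1-z_i)$. The ratio $(\sum_{l<i}\zeta_l/l)/\ln i$ is positive and tends to $1$ almost surely. This proves (b).

Part (c) follows from Lemma 1.5(b) with $z=A+2\ln(ij)$, for a large constant $A$, and a union bound.

Finally, (a) and (b) show that $g_1h_1-g_ih_j\ge c_0\ln(ij)$ for all $i,j$, with probability as close to $1$ as we wish if $c_0$ is small enough. The inequality $|X_{i_0j_0}|\ge X_{11}$ then gives $c_0\ln(i_0j_0)\le|N_{11}|+|N_{i_0j_0}|$. Together with (c), this proves (d). $\square$

### 4.2. Exact local models

Define a linear map $P$ by
$$(Pz)_1=z_1,\qquad(Pz)_i=\frac{z_i-a_iz_1}{1-a_i}\quad(i\ge2),$$
and define $Q$ from $b$ in the same way.

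**Lemma 4.2.** *If a matrix $F$ satisfies $\|PFQ^t\|_\pi\le g_1h_1/4$, then $\|gh^t+F\|_\pi=g_1h_1+F_{11}$.*

*Proof.* The inverse map is $(P^{-1}z)_i=a_iz_1+(1-a_i)z_i$. It is a contraction of $\ell_\infty^n$ and sends $e_1$ to $a$. Put $\lambda=g_1h_1$ and $F'=PFQ^t$. Then $F'_{11}=F_{11}$ and
$$\|gh^t+F\|_\pi\le\|\lambda e_1e_1^t+F'\|_\pi.$$
Split $F'$ into its $(1,1)$ entry and three blocks: the rest of the first row, the rest of the first column, and everything else. Each block has classical norm at most $\lambda/4$.

Adding $(\lambda/4)e_1e_1^t$ to one of these blocks gives a single row, a single column or a block diagonal matrix. In each case the classical norm is $\lambda/4$. What remains is $(\lambda/4+F_{11})e_1e_1^t$, whose coefficient is non-negative. So the norm is at most $\lambda+F_{11}$, and the $(1,1)$ entry gives the reverse inequality. $\square$

Let $D=\operatorname{diag}(1/\ln(i+1))$. By Lemma 4.1(b), the maps $PD^{-1}$ and $QD^{-1}$ have norm $O_P(L)$ on $\ell_\infty^n$. Hence Lemma 4.2 applies w.h.p. to any random $F$ with
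$$\|DFD\|_\pi=o_P(1/L).\tag{5}$$

**Proposition 4.3.** *We have $\|DND\|_\pi=O_P(\Delta/L)$.*

*Proof.* Put $\delta=\Delta/L$, so that $s_2+\dots+s_r\le\delta\ln^2r$ and $s_r\le\delta\ln^2r/(r-1)$. With $K_i=(i+1)^4$, it follows that
$$\sum_{2\le k\le K_i}s_k\le16\,\delta\ln^2(i+1),\qquad\sigma_i:=\Big(\sum_{k>K_i}s_k^2\Big)^{1/2}\le\frac{C\delta\ln^2(i+1)}{(i+1)^2}.$$
Let $\hat x_i$ and $\hat y_i$ be $x_i$ and $y_i$ with the coordinates $k>K_i$ set to zero, and let $\hat N_{ij}=\langle\hat x_i,\Sigma'\hat y_j\rangle$. Lemma 1.5(b) and a union bound give
$$\max_i\frac{\langle\hat x_i,\Sigma'\hat x_i\rangle}{\ln^2(i+1)}=O_P(\delta),$$
and the same for the $\hat y_j$. So $\gamma_2(D\hat ND)=O_P(\delta)$, and Grothendieck's inequality bounds the classical norm.

For $j\ge i$, the entry $(N-\hat N)_{ij}$ involves exactly the indices $k>K_i$. Lemma 1.5(b) therefore gives
$$\mathbb E\max_{j\ge i}\frac{|(N-\hat N)_{ij}|}{\ln(j+1)}\le C\sigma_i.$$
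Split the upper triangle of $D(N-\hat N)D$ into its rows, and the strict lower triangle into its columns. Each piece has rank at most one. The expected classical norm is thus at most $C\sum_i\sigma_i\le C\delta$. $\square$

### 4.3. A CHSH violation at the largest entry

**Proposition 4.4.** *Suppose that $s_2\to0$, $\sigma^2=o(L)$ and $\sigma L\to\infty$. Then $\|X\|_\pi>\|X\|_{\max}$ w.h.p.*

*Proof.* Put $\ell=1+\sigma^2$. The hypotheses give $\ell=o(L)$ and $\ell^2/L=o(\sigma\sqrt\ell)$. Also $s_2\ell\le\sqrt2\,\sigma\sqrt\ell$, because $s_2\le\min(1,\sigma)$.

The vector $y_1-y_2$ has a uniform direction and length at least $\sqrt n$. For a standard Gaussian vector $G$ and $z>0$,
$$\mathbb E\exp\big(-z|\Sigma'G|^2/\sigma^2\big)\le(1+2z)^{-1/2}.$$
Hence $|\Sigma'(y_1-y_2)|/\sigma$ is bounded below in probability.

Fix $\varepsilon>0$, and let the constants $c_0,C,C_1$ depend on $\varepsilon$. With probability at least $1-\varepsilon-o(1)$, the bounds of Lemma 4.1 hold with constant $C$, and
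$$\ln(2i_0j_0)\le C_1\ell,\qquad|\Sigma'(y_1-y_2)|\ge2c_0\sigma,\qquad|N_{i_0j}|\le C\sigma\sqrt\ell\ \text{ for }j\in\{1,2,j_0\}.$$
As $\sigma\sqrt\ell=o(L)$, the entry $X_{i_0j_0}$ is then positive. By the triangle inequality, there is $j\in\{1,2\}$ for which $w=\Sigma'(y_{j_0}-y_j)$ has length at least $c_0\sigma$.

Let $m=\lceil e^{A\ell}\rceil=n^{o(1)}$, with $A$ a large constant. Condition on $V$ and on $u$, with $u_1\le\sqrt{3L/n}$. For a fixed vector $w'$, the vector $(\langle x_i,w'\rangle)_i$ is uniform on the sphere of radius $\sqrt n|w'|$ in $u^\perp$. Its direction is that of $G-\langle G,u\rangle u$, with $G$ standard Gaussian in $\mathbb R^n$. For large $A$ and $n$, except with probability $1/m$,
$$\max_{i\le m}G_i\ge\sqrt{\ln m},\qquad|\langle G,u\rangle|u_1\le1,\qquad|G|\le2\sqrt n.$$
In that case $\max_{i\le m}\langle x_i,w'\rangle\ge\frac14|w'|\sqrt{A\ell}$.

There are at most $2e^{C_1\ell}$ candidates for $w$, all determined by $V$. If $A$ is large, the last estimate holds for all of them with probability at least $1-\varepsilon$. So, with probability at least $1-2\varepsilon-o(1)$, some $i\le m$ satisfies
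$$\begin{aligned}X_{i_0j_0}-X_{ij_0}-X_{i_0j}+X_{ij}&=(g_{i_0}-g_i)(h_{j_0}-h_j)+\langle x_{i_0},w\rangle-\langle x_i,w\rangle\\&\le\frac{CA\ell^2}L+C\sigma\sqrt\ell-\frac{c_0}4\sigma\sqrt{A\ell}.\end{aligned}$$
This is negative if $A$, and then $n$, are large enough. By (1),
$$2\|X\|_\pi\ge X_{i_0j_0}+X_{ij_0}+X_{i_0j}-X_{ij}>2X_{i_0j_0}.\qquad\square$$

### 4.4. A Bell inequality for biased outcomes

When $\sigma=O(1/L)$ we use many measurements at once. A local model with $\|X\|_\pi=X_{11}$ must have biased outcomes on the leading rows and columns, and the bias limits the correlations it can carry. Put $\psi(t)=\mathbb E(Z-t)_+$.

**Proposition 4.5.** *Suppose that $\sigma=O(1/L)$, and that $2\le r\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Let $t=t_n\ge0$, $m=\lceil rL^2\rceil$ and*
$$p=\frac1m\sum_{i\le m}\frac{1-a_i}2,\qquad q=\frac1m\sum_{j\le m}\frac{1-b_j}2.$$
*Outside an event of probability $o(1)$, the equality $\|X\|_\pi=\|X\|_{\max}$ implies*
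$$\sum_{k=2}^rs_k\le(8+o_P(1))\,L\,\big(tp+\psi(t)+\delta\big)\big(tq+\psi(t)+\delta\big)+O_P\Big(\frac{1+t^2}L\Big),$$
*where $0\le\delta=O_P(1/L)$.*

*Proof.* **Step 1: the functional.** Let $W$ be the matrix $(x_{ik})_{i\le m,\,2\le k\le r}$ with its mean row subtracted from every row. Define $W'$ from the $y_j$ in the same way, and let $A=WW'^t/m^2$ act on the first $m$ rows and columns.

Given $u$, realize the columns $2,\dots,r$ of $U$ as the polar factor of $(\mathrm{Id}-uu^t)G$, where $G$ is an $n\times(r-1)$ Gaussian matrix. Let $G_m$ consist of the first $m$ rows of $G$. The projection and the polar normalization change $G_m$ by $O_P(\sqrt{mrL/n})$ in operator norm, by Lemma 1.7 and the bound $u_1=O_P(\sqrt{L/n})$. Centring changes $G_m$ by $O_P(\sqrt r)$. Hence
$$\|W-G_m\|_\infty=O_P(\sqrt m/L).$$
In particular, $W^tW/m=\mathrm{Id}+o_P(1)$ in operator norm.

For $\xi\in\{0,1\}^m$, write $\bar\xi=\frac1m\sum_i\xi_i$. Apply the inequality $\xi_iz\le t\xi_i+(z-t)_+$ to the coordinates of $G_m\omega$, where $|\omega|=1$. Lemma 1.7 then gives, for all $\xi$ simultaneously,
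$$|W^t\xi|/m\le t\bar\xi+\psi(t)+\delta,\qquad\delta=O_P(1/L).\tag{6}$$
The same estimates hold for $W'$.

**Step 2: its value on $X$.** The singular values $s_2,\dots,s_r$ contribute $(1+o_P(1))\sum_{k=2}^rs_k$ to $\langle A,X\rangle$.

Given $u$, every fixed $z\in\mathbb R^m$ satisfies $\mathbb E|W^tz|^2\le2r|z|^2$. So $gh^t$ contributes $O_P(rL/m)=O_P(1/L)$.

Given the first $r$ columns of $U$ and $V$, the terms with $k>r$ are centred and uncorrelated, by sign symmetry. The $k$-th has variance at most $4s_k^2\operatorname{Tr}(AA^t)$, and $\operatorname{Tr}(AA^t)=O_P(r/m^2)$. So their sum is $O_P(\sigma)$. Altogether,
$$\langle A,X\rangle=(1+o_P(1))\sum_{k=2}^rs_k+O_P(1/L).\tag{7}$$

**Step 3: its value in a local model.** By Lemma 4.1(d), we may assume that $\|X\|_\pi=X_{11}$. Then $X/X_{11}=\mathbf E\,\alpha\beta^t$, where $\mathbf E$ denotes the average over a local model. Necessarily $\alpha_1=\beta_1$, and after a global change of sign both equal $1$.

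Put $\xi_i=(1-\alpha_i)/2$ and $\eta_j=(1-\beta_j)/2$ for $i,j\le m$. The means of $\alpha_i$, $\beta_j$ and $\alpha_i\beta_j$ are $X_{i1}/X_{11}$, $X_{1j}/X_{11}$ and $X_{ij}/X_{11}$. Since $\mathbb E|N_{ij}|\le C\sigma$ and $X_{11}=(2+o_P(1))L$,
$$\mathbf E\bar\xi=p+O_P(L^{-2}),\qquad\mathbf E\bar\eta=q+O_P(L^{-2}),\qquad\mathbf E\bar\xi\bar\eta=pq+O_P(L^{-2}).$$
The columns of $W$ and $W'$ sum to zero, so $\alpha^tA\beta=4\langle W^t\xi,W'^t\eta\rangle/m^2$. By (6),
$$\langle A,X\rangle\le4X_{11}\,\mathbf E\big[(t\bar\xi+\psi(t)+\delta)(t\bar\eta+\psi(t)+\delta)\big].$$
Expanding the product and comparing with (7) proves the proposition. $\square$

## 5. Consequences

We keep the normalization $s_1=1$.

### 5.1. Constant separation between the two norms

*Proof of Theorem 1.2.* For part 1, we have $\Gamma\ge S\ge2.13L$. By Theorems 1.3 and 3.1, the ratio of the norms is w.h.p. at least
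$$\min\Big(\kappa,\ \frac\pi2-\frac{\pi-2}{2.13}\Big)-o(1).$$
The second number exceeds $1.034>\sqrt{16/15}$.

For part 2, one of the first two bounds of Theorem 3.1 gives $n\|T\|_\pi\ge2(1+\delta)L-o(M)$, with $\delta>0$ depending only on $c$. If $\Gamma\le(2+\delta)L$, this already gives a constant gap. Otherwise the third bound gives one.

For part 3, take $s_2=\dots=s_n=cL/n$. Then $S\ge cL$ for large $n$, and
$$X=(1-cL/n)\,gh^t+cL\,O,\qquad O=UV^t.$$
Let $m=\lfloor n/L^4\rfloor$. By Lemma 4.1(a), $g_m$ and $h_m$ are $o_P(\sqrt L)$. So restricting $gh^t$ to its leading $m\times m$ block changes it by $o_P(L)$ in classical norm. Since $\|O\|_{\max}\le CL/\sqrt n$ w.h.p., deleting the first $m$ rows and columns of $O$ changes it by $O_P(1/L)$.

The resulting matrix is block diagonal, so
$$\|X\|_\pi\le\max(2,c\|O\|_\pi)\,L+o_P(L).$$
Along a subsequence, $\|O\|_\pi\to\kappa$ in probability. As $c\kappa\le2$ and $\gamma_2(X)\ge(2-o_P(1))L$, the ratio tends to $1$ along it. $\square$

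### 5.2. The threshold for non-classicality

*Proof of Theorem 1.1.* **Part 1, sufficiency.** Passing to subsequences and using Theorem 1.2, we may assume that $s_2\to0$ and $S\le3L$. Then $\sigma^2\le s_2S=o(L)$, and Propositions 4.4 and 3.2 apply.

**Part 1, necessity.** Suppose that the rank is at most a constant $d$, and that $\sigma\le B/L$ along a subsequence. Let $A$ be a large constant. In Lemma 4.1(b), the event $\zeta_1\ge A$ has probability $e^{-A}$ and is independent of the other $\zeta_l$. So, with probability bounded away from zero,
$$\min(1-a_i,1-b_i)\ge c_0\,\frac{A+\ln i}L\qquad\text{for all }i\ge2,$$
where $c_0$ does not depend on $A$.

Given $u$ and $v$, with probability at least $1/2$ we have $|x_{ik}|,|y_{ik}|\le C_d\sqrt{\ln(2i)}$ for all $i$ and all $2\le k\le d$. On these two events, for large $n$, each vector $P(x_{ik})_i$ or $Q(y_{jk})_j$ has entries bounded by $C_dL/\sqrt A$. Hence $\|PNQ^t\|_\pi\le C_dBL/A$. If $A$ is large enough, Lemma 4.2 shows that $\tau$ is classical with probability bounded away from zero.

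**Part 2.** By Proposition 4.3, the matrix $F=N$ satisfies (5). So w.h.p. $\|X\|_\pi=X_{11}\le\gamma_2(X)$.

**Part 3.** By part 1, we may assume that $\sigma=O(1/L)$. Let $r$ attain the maximum in the definition of $\Delta$. If $r\ge\sqrt n$, then $S\ge\Delta L/4$ and Theorem 1.2 applies.

Otherwise use Proposition 4.5 with $t=\sqrt{2\ln L}$. Then $\psi(t)\le1/L$, and $p,q=O_P(\ln m/L)$ by Lemma 4.1(b). Moreover $\ln m\le C\ln r\ln L$. So the equality $\|X\|_\pi=\|X\|_{\max}$ forces
$$\frac{\Delta\ln^2r}L=\sum_{k=2}^rs_k\le O_P(1)\,\frac{\ln^2r\,\ln^3L}L.$$
This has probability $o(1)$, and Proposition 3.2 concludes. $\square$

### 5.3. An exact transition

*Proof of Theorem 1.4.* Let $\varphi$ be the standard Gaussian density. The claimed threshold is $8\varphi(t)^2$.

**Above the threshold.** Here $\sigma\le cL/\sqrt r$, so Proposition 4.5 applies. By Lemma 4.1(a), both $p$ and $q$ tend in probability to $(1-\sqrt{1-\theta})/2=\mathbb P(Z>t)$. Since $t\,\mathbb P(Z>t)+\psi(t)=\varphi(t)$, the equality $\|X\|_\pi=\|X\|_{\max}$ would imply $c\le8\varphi(t)^2+o_P(1)$. Proposition 3.2 concludes.

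**Below the threshold.** Fix $\eta>0$ with $c<8(1-\eta)\varphi(t)^2$, and let $m=\lfloor r/L^8\rfloor$. Keep only the coordinates $2,\dots,r$ of $x_i$ and $y_j$, and let $\rho_{ij}$ be the cosine of the angle between these vectors. By Lemma 1.5, w.h.p., for all $i,j$,
$$|x_i|^2,\,|y_j|^2\le(1+o(1))r,\qquad|\rho_{ij}|\le CL/\sqrt r.$$

For $i>m$, define $t_i$ by $\mathbb P(|Z|\le t_i)=a_i$. Lemma 4.1(a) gives $t_i\le t+o(1)$ for all these $i$, w.h.p. The variable $\operatorname{sign}(t_i+Z)$ has mean $a_i$ and first Hermite coefficient $2\varphi(t_i)$. By the choice of $\eta$, this coefficient exceeds
$$\mu_i=|x_i|\sqrt{\frac{s_2}{(1-\eta)g_1h_1}}.$$
A convex combination with the constant $a_i$ therefore gives a function $f_i:\mathbb R\to[-1,1]$ with $\mathbb Ef_i(Z)=a_i$ and $\mathbb EZf_i(Z)=\mu_i$. For $i\le m$, let $f_i$ be the constant $a_i$. Define $f_j'$ and $\mu_j'$ for the columns in the same way.

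With $G$ a standard Gaussian vector, set
$$Y_{ij}=\mathbb E_G\Big[f_i\Big(\frac{\langle G,x_i\rangle}{|x_i|}\Big)f'_j\Big(\frac{\langle G,y_j\rangle}{|y_j|}\Big)\Big].$$
Then $Y\in\mathcal C$ and $Y_{11}=1$. If $\min(i,j)\le m$, then $Y_{ij}=a_ib_j$. Otherwise the Hermite expansion gives $Y_{ij}=a_ib_j+\mu_i\mu_j'\rho_{ij}+O(\rho_{ij}^2)$. Thus
$$X=(1-\eta)g_1h_1\,Y+\big(\eta\,gh^t+F\big),$$
where $F_{ij}=O(L^2/\sqrt r)$ in the first $m$ rows and columns, and $F_{ij}=O(L^3/r)$ elsewhere. Since $\theta>1/2$,
$$\gamma_2(F)\le CL^2\sqrt{m/r}+CL^3\sqrt n/r=o(1/L).$$
So $F/\eta$ satisfies (5), and Lemma 4.2 gives $\|\eta gh^t+F\|_\pi=\eta g_1h_1+F_{11}$ w.h.p. Therefore
$$\|X\|_\pi\le g_1h_1+F_{11}=X_{11}\le\gamma_2(X).\qquad\square$$

As $\theta\to1$, Theorem 1.4 gives exactly classical border points with $\|T\|_1/\|T\|_\infty\sim c\ln n$, for any $c<4/\pi$. Comparing with Theorem 1.2 shows that $\kappa\le\pi/2$. The critical constant $2/\kappa$ of that theorem therefore lies between $4/\pi$ and $\sqrt{15}/2$.
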